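# The Statistical Cost of Curvature in Semantic Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-embedding model of paraphrase attacks, margin bounds are known for a linearised adversary and depend on the sum of the generalised eigenvalues of a matrix pencil. At each input, linearisation changes the margin by a second-order term in the attack budget. We ask whether this error is also of second order statistically, and show that it is not. In a chart of dimension $q$, arbitrarily small curvature can multiply the Rademacher complexity by a factor of order $\sqrt q$. We determine the worst-case complexity of the linearisation error up to universal constants, for every sample size, budget, curvature and chart dimension.

The upper bound comes from a new contraction inequality. Over a Euclidean ball, the Rademacher complexity of convex functions is controlled by the Gaussian widths of their subgradient sets, with no factor depending on the sample size or the dimension. The inequality fails without convexity. It extends the trace bound to arbitrary perturbation sets and gives the optimal rate $\sqrt{\log(2K)/n}$ for $K$ paraphrases per text.

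## 1 Introduction

A classifier is robust at an input if no admissible perturbation changes its prediction. For a linear classifier and a fixed norm ball of perturbations, robustness subtracts the same quantity from every margin, and classical margin theory adapts readily (Yin et al., 2019). Paraphrase attacks are harder to analyse. Each text has its own set of paraphrases, and the image of that set under an embedding can have almost any shape.

Anthony and Salehzadeh Nobari (2026) address this by linearising a local paraphrase chart. The reachable displacements of the target embedding then form an ellipsoid, described by a sensitivity matrix $S(x)$. For readouts of norm at most $W$ and a proxy budget $\eta$, their Theorem 6.4 bounds the adversarial part of the Rademacher complexity by a multiple of $W\eta\sqrt{\operatorname{tr}S/n}$. Their Theorem 3.2 shows that linearisation changes each margin by $O(\eta^2)$.

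Combining these two results leaves an error that does not decrease with the sample size $n$. One might expect the true statistical cost of curvature to be of order $\eta^2/\sqrt n$, with a coefficient that vanishes as the chart flattens. We ask whether this is so, and whether the trace bound holds for the adversary that has not been linearised.

The expectation is false. Consider charts of dimension $q$, with top generalised eigenvalue at most $\Lambda$ and curvature at most $\kappa$. We prove that the worst-case Rademacher complexity of the linearisation error has order

$$
W\min\Big\{\kappa\eta^2,\ \big(\eta\sqrt\Lambda+\kappa\eta^2\big)\sqrt{q/n}\Big\}.
$$

For large $n$ this is as large as the whole first-order trace term, however small $\kappa>0$ may be. The trace bound itself does extend. The quantity $\eta^2\operatorname{tr}S(x)$ is the squared Gaussian width of the ellipsoid, and we show that the same bound holds for every perturbation set when it is written in terms of width.

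The closest earlier upper bounds use one of two methods. Vector contraction (Maurer, 2016) gives the rate $n^{-1/2}$, but requires enclosing the perturbation set in an ellipsoid. For $K$ orthogonal displacements this costs $\sqrt K$. Covering arguments can reduce the dependence on $K$, at the price of logarithms of $n$. The estimates of Zhang (2002), as used by Lei et al. (2019) for maxima of linear scores, give order $\log^{3/2}(nK)/\sqrt n$. Foster and Rakhlin (2019) and Attias et al. (2022) treat general base classes.

For an arbitrary perturbation set, the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) and Dudley's integral give our width bound with an additional factor $\log n$. We remove that factor. We also show that any argument using only the corresponding Lipschitz condition must lose at least $\sqrt{\log n}$.

Our proof uses chaining with mutual information (Asadi et al., 2018; Zhou et al., 2023; see also Liu, 2025). Sharing one Euclidean norm budget among all scales is the idea behind the ellipsoid theorem (Talagrand, 2014; van Handel, 2018), and decompositions of measures with controlled information cost appear in Eldan (2020). The new ingredient is a decomposition whose errors are jointly subgaussian across scales. Our lower bounds adapt the packing construction of Feldman (2016), arranged so that the curvature can tend to zero.

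Section 2 gives the model, and Section 3 states the contraction inequality. Section 4 derives margin bounds for curved charts, finite paraphrase sets and multiclass heads. Section 5 gives the lower bounds, and Section 6 discusses what remains open. Proofs are in Appendix A.

## 2 Setup

Throughout, $C$ and $c$ denote positive universal constants, $\|\cdot\|$ is the Euclidean norm, and $G$ is a standard Gaussian vector. Functions of the input are assumed measurable.

We use the local model of Anthony and Salehzadeh Nobari (2026). A text $x$ has target embedding $z(x)\in\mathbb R^d$. Its paraphrases are indexed by a neighbourhood $U$ of the origin in $\mathbb R^q$, on which two $C^2$ maps are given. The target map $E_M$ satisfies $E_M(0)=z(x)$, and the proxy map $E_P$ takes values in a unit sphere. With $J_M,J_P$ their Jacobians at the origin, put

$$
A=J_M^\top J_M,\qquad B=J_P^\top J_P\succ0,\qquad S(x)=J_MB^{-1}J_M^\top .
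$$

The generalised eigenvalues $\lambda_1\ge\dots\ge\lambda_q\ge0$ of $(A,B)$ sum to $\operatorname{tr}S(x)$.

Write $\|u\|_B^2=u^\top Bu$, and assume that $U$ contains $\{\|u\|_B\le\eta\}$. The chart has *curvature at most $\kappa$* if

$$
\|D^2E_M(u)[v,v']\|\le\kappa\|v\|_B\|v'\|_B\qquad\text{for all }v,v'\text{ and all }\|u\|_B\le\eta .
$$

### 2.1 Displacement sets

We describe an adversary by a compact *displacement set* $\mathcal K(x)\subset\mathbb R^d$ containing the origin. The linearised, curved and finite-search adversaries are

$$
\begin{aligned}
\mathcal K^{\rm lin}(x)&=\{J_Mu:\|u\|_B\le\eta\},\\
\mathcal K^{\rm cur}(x)&=\{E_M(u)-E_M(0):\|u\|_B\le\eta\},\\
\mathcal K^{\rm fin}(x)&=\{0\}\cup\{z(x')-z(x):x'\text{ a proxy-valid candidate for }x\}.
\end{aligned}
$$

Let $h_{\mathcal K}(w)=\max_{a\in\mathcal K}\langle a,w\rangle$. For a label $y\in\{\pm1\}$ and a readout $\theta=(w,b)$ with $\|w\|\le W$ and $|b|\le B_0$, the *exact robust margin* is

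$$
m_\theta(x,y)=\min_{a\in\mathcal K(x)}y\big(\langle w,z(x)+a\rangle+b\big)
=y\big(\langle w,z(x)\rangle+b\big)-h_{\mathcal K(x)}(-yw).
$$

We call the last term the *penalty*. For $\mathcal K^{\rm lin}$ it equals $\eta\sqrt{w^\top S(x)w}$, which recovers the attackability-adjusted margin. The robust risk and its empirical counterpart are

$$
R(\theta)=\mathbb P\{m_\theta(X,Y)\le0\},\qquad
\widehat R_{n,\rho}(\theta)=\frac1n\sum_{i=1}^n\mathbf 1\{m_\theta(X_i,Y_i)\le\rho\}.
$$

Let $\mathcal Q$ be the class of penalties with $\|w\|\le W$, with a superscript to indicate the adversary. The class of *linearisation errors* is

$$
\mathcal E=\big\{(x,y)\mapsto h_{\mathcal K^{\rm cur}(x)}(-yw)-h_{\mathcal K^{\rm lin}(x)}(-yw):\|w\|\le W\big\}.
$$

For independent uniform signs $\sigma_i$, the empirical Rademacher complexity is

$$
\widehat{\mathfrak R}_n(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(X_i,Y_i).
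$$

**Definition 2.1 (Width).** The Gaussian width of a bounded set $\mathcal K$ is

$$
\omega(\mathcal K)=\Big(\mathbb E\sup_{a\in\mathcal K}\langle a,G\rangle^2\Big)^{1/2}.
$$

For a sample, put $\overline\omega_n^{\,2}=n^{-1}\sum_i\omega(\mathcal K(X_i))^2$.

**Lemma 2.2 (Widths of the three adversaries).**

1. $\omega(\mathcal K^{\rm lin}(x))=\eta\sqrt{\operatorname{tr}S(x)}$.
2. If the curvature is at most $\kappa$, then $\omega(\mathcal K^{\rm cur}(x))\le\eta\sqrt{\operatorname{tr}S(x)}+2\kappa\eta^2\sqrt q$.
3. If there are at most $K$ candidates, each with displacement of norm at most $\Delta$, then $\omega(\mathcal K^{\rm fin}(x))\le2\Delta\sqrt{\log(2K)}$.

**Remark 2.3 (The exact proxy constraint).** Width is monotone under inclusion. Suppose that $\{u:\|E_P(u)-E_P(0)\|\le\eta\}$ lies in an ellipsoid $\{\|u\|_B\le\eta'\}\subset U$ on which the curvature bound holds. Part 2 then applies to the exactly constrained adversary, with $\eta'$ in place of $\eta$. In the charts used for our lower bounds, the exact and quadratic proxy constraints coincide.

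## 3 A Contraction Inequality for Convex Functions

Say that a convex function $\phi:\mathbb R^d\to\mathbb R$ has *slopes in $\mathcal K$* if at every point it has a subgradient belonging to $\mathcal K$. The support function of a compact set $\mathcal K$ is an example. The set itself need not be convex.

**Theorem 3.1 (Convex contraction).** Let $\phi_1,\dots,\phi_n$ be convex functions on $\mathbb R^d$ with slopes in bounded sets $\mathcal K_1,\dots,\mathcal K_n$. Then

$$
\mathbb E\sup_{\|w\|\le W}\sum_{i=1}^n\sigma_i\phi_i(w)\le CW\Big(\sum_{i=1}^n\omega(\mathcal K_i)^2\Big)^{1/2}. \tag{3.1}
$$

The proof treats the maximiser as a random vector and reveals it in stages. At each stage, the contribution to the supremum is controlled by the information revealed and by the remaining variance of the values $\phi_i(w)$. Bounding the stages separately would cost a logarithm. The next result makes both quantities summable.

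**Proposition 3.2 (Revealing a vector in stages).** Let $w$ be a random vector taking finitely many values in the unit ball, and put $s_k=2^{k-1}$. There are finitely valued random variables $V_1,V_2,\dots$, generated from $w$ and independent randomness, with the following properties. Write $\mathcal F_k$ for the $\sigma$-field of $V_1,\dots,V_k$, with $\mathcal F_0$ trivial, and $I_k$ for the mutual information $I(w;V_1,\dots,V_k)$. Then

$$
\sum_{k\ge1}I_k/s_k\le9, \tag{3.2}
$$

and every convex $\phi$ with slopes in a bounded set $\mathcal K$ satisfies

$$
\sum_{k\ge0}s_k\,\mathbb E\operatorname{Var}\big(\phi(w)\mid\mathcal F_k\big)\le C\,\omega(\mathcal K)^2. \tag{3.3}
$$

Convexity enters because one subgradient, taken at $w$, controls the variance at every stage. A general Lipschitz function can use a different direction at each stage, and the theorem then fails.

**Proposition 3.3 (Convexity is needed).** Let $L\ge1$ be an integer and $n=L4^L$. There are $d\le2\cdot8^L$ and functions $\phi_1,\dots,\phi_n$ on $\mathbb R^d$, each $1$-Lipschitz for $\|\cdot\|_\infty$, such that

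$$
\mathbb E\sup_{\|w\|\le1}\sum_i\sigma_i\phi_i(w)\ge L\sqrt n/6 .
$$

Convex functions with this Lipschitz property have slopes in the $\ell_1$ unit ball, so (3.1) bounds the same quantity for them by $C\sqrt{Ln}$. The ratio has order $\sqrt{\log n}$.

Theorem 3.1 also gives a dimension-free rate in the law of large numbers for random sets of Artstein and Vitale (1975). For related limit theorems, see Giné et al. (1983).

**Corollary 3.4 (Minkowski averages).** Let $\mathcal K_1,\mathcal K_2,\dots$ be independent copies of a random compact convex set $\mathcal K\subset\mathbb R^d$ with $\mathbb E\,\omega(\mathcal K)^2<\infty$. Let $\mathbb E\mathcal K$ be the compact convex set with support function $\mathbb Eh_{\mathcal K}$. In the Hausdorff distance,

$$
\mathbb E\,d_H\Big(\frac{\mathcal K_1+\dots+\mathcal K_n}{n},\,\mathbb E\mathcal K\Big)\le C\sqrt{\frac{\mathbb E\,\omega(\mathcal K)^2}{n}} .
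$$

## 4 Exact Margin Bounds

The penalty is convex in the readout, whatever the shape of the paraphrase set. Theorem 3.1 therefore applies without any chart or smoothness assumption.

**Theorem 4.1 (Width-sensitive margin bound).** For any adversary and any sample,

$$
\widehat{\mathfrak R}_n(\mathcal Q)\le CW\,\overline\omega_n/\sqrt n. \tag{4.1}
$$

Fix $\rho>0$ and $\delta\in(0,1)$, and put $\overline z_n^{\,2}=n^{-1}\sum_i\|z(X_i)\|^2$. With probability at least $1-\delta$ over an i.i.d. sample, every readout with $\|w\|\le W$ and $|b|\le B_0$ satisfies

$$
R(\theta)\le\widehat R_{n,\rho}(\theta)+\frac{2W\overline z_n+2B_0+CW\overline\omega_n}{\rho\sqrt n}+3\sqrt{\frac{\log(2/\delta)}{2n}}. \tag{4.2}
$$

For the linearised adversary this is the known trace bound. For curved charts with $\operatorname{tr}S(x)\le T$, and for finite search, Lemma 2.2 gives

$$
\widehat{\mathfrak R}_n(\mathcal Q^{\rm cur})\le CW\,\frac{\eta\sqrt T+\kappa\eta^2\sqrt q}{\sqrt n},
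\qquad
\widehat{\mathfrak R}_n(\mathcal Q^{\rm fin})\le CW\Delta\sqrt{\frac{\log(2K)}{n}}. \tag{4.3}
$$

No linearisation bias appears in (4.2). In particular, the slack $\rho$ may be much smaller than the pointwise error bound $W\kappa\eta^2/2$.

**Corollary 4.2 (Multiclass heads).** Suppose there are $N\ge2$ classes and $\|z(x)+a\|\le R_0$ for all $x$ and all $a\in\mathcal K(x)$. The class of margins

$$
(x,y)\mapsto\min_{j\ne y}\ \min_{a\in\mathcal K(x)}\langle w_y-w_j,\,z(x)+a\rangle,\qquad\sum_j\|w_j\|^2\le W^2,
$$

has empirical Rademacher complexity at most $CW\big(\overline\omega_n+R_0\sqrt{\log N}\big)/\sqrt n$.

With no adversary, this is $CWR_0\sqrt{\log N/n}$. It improves both the factor $\sqrt N$ from vector contraction and the factor $\log^{3/2}(nN)$ of Lei et al. (2019).

## 5 The Cost of Curvature

We now fix the generalised eigenvalues and ask how much a small curvature can change the complexity. Throughout this section $0<\eta<2$, and the target dimension $d$ is unrestricted. For a nonzero spectrum, define

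$$
T_*=\max_{j\le q}\,j\lambda_j,\qquad\text{so that}\qquad T_*\le\operatorname{tr}S\le(1+\log q)\,T_* .
$$

When the nonzero eigenvalues are equal, $T_*=\operatorname{tr}S$.

**Theorem 5.1 (Small curvature has a first-order effect).** Fix a nonzero spectrum $\lambda_1\ge\dots\ge\lambda_q\ge0$, a number $\kappa>0$, and

$$
n\ge\max\{q,\ 9T_*/(\kappa\eta)^2\}.
$$

There are $n$ labelled inputs, each with this spectrum and with curvature at most $\kappa$, on which

$$
\widehat{\mathfrak R}_n(\mathcal Q^{\rm lin})\le W\eta\sqrt{\frac{\lambda_1}{n}},
\qquad
\min\big\{\widehat{\mathfrak R}_n(\mathcal Q^{\rm cur}),\widehat{\mathfrak R}_n(\mathcal E)\big\}\ge\frac{W\eta}{128}\sqrt{\frac{T_*}{n}} .
$$

For a flat spectrum, the exact complexity exceeds the linearised one by a factor of at least $\sqrt q/128$ on the same sample. The construction also produces an actual failure of generalisation.

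**Corollary 5.2 (Failure of the empirical certificate).** Under the same conditions, suppose $B_0\ge W\eta\sqrt{\lambda_1}$ and $\rho\le W\eta\sqrt{T_*/n}/200$. There is a distribution on such inputs, all with $z(x)=0$, for which every sample of size $n$ admits a readout $\theta$ with

$$
\widehat R_{n,\rho}(\theta)=0\qquad\text{and}\qquad R(\theta)\ge1/2
$$

against the curved adversary. The linearised robust risk of $\theta$ is zero.

The upper and lower bounds together answer the question posed in the introduction.

**Theorem 5.3 (Complexity of the linearisation error).** Let $n,q\ge1$ and $\Lambda,\kappa>0$. Consider all samples of $n$ inputs whose charts have dimension $q$, top generalised eigenvalue at most $\Lambda$ and curvature at most $\kappa$. Up to universal constants, the supremum over these samples satisfies

$$
\sup\widehat{\mathfrak R}_n(\mathcal E)\ \asymp\ W\min\Big\{\kappa\eta^2,\ \big(\eta\sqrt\Lambda+\kappa\eta^2\big)\sqrt{q/n}\Big\}.
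$$

Suppose the chart is nearly flat, so that $\kappa\eta\le\sqrt\Lambda$. In the worst case, averaging does not reduce the order of the linearisation error until $n$ reaches $q\Lambda/(\kappa\eta)^2$. Beyond that point the complexity has order $W\eta\sqrt{q\Lambda/n}$, which does not involve $\kappa$.

The bound for finite search is also sharp.

**Proposition 5.4 (Finite search).** Over samples with at most $K\ge1$ candidates per input and displacements of norm at most $\Delta$,

$$
\sup\widehat{\mathfrak R}_n(\mathcal Q^{\rm fin})\asymp W\Delta\min\big\{1,\sqrt{\log(2K)/n}\big\}.
$$

**Remark 5.5 (The VC bound does not extend).** Linearised attackability events have VC dimension $O(d)$ (Anthony and Salehzadeh Nobari, 2026, Proposition 5.3). Robust loss classes can have infinite VC dimension in general (Montasser et al., 2019). Here this already happens with $q=1$, $d=2$ and arbitrarily small curvature.

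To see this, take $B=1$ and distinct points $u_\sigma\in(0,\eta)$ indexed by $\sigma\in\{\pm1\}^n$. Choose smooth functions $p_i$, compactly supported in $(0,\eta)$, with $p_i(u_\sigma)=\sigma_i$. Give input $i$ the chart $u\mapsto(u,\alpha(u^2-\tau p_i(u)))$, with $\alpha,\tau>0$ small. For each $\sigma$, one affine readout has score $\alpha((u-u_\sigma)^2-\tau p_i(u))$ on chart $i$. This score is positive at $u=0$ and takes a negative value exactly when $\sigma_i=1$.

## 6 Discussion

The trace of the sensitivity matrix is a special case of a quantity defined for every adversary, the squared Gaussian width of its displacement set. In that form the trace bound holds exactly for curved charts and discrete paraphrases. For an enumerated paraphrase set, the width can be estimated by maximising random Gaussian readouts over the candidates, without computing Jacobians.

A small pointwise linearisation error does not imply that the linearised and exact classes have comparable complexity. Once the slack $\rho$ is sufficiently small relative to $W\kappa\eta^2$, a sample of order $W^2\eta^2T_*/\rho^2$ can be necessary, even when the linearised class is simple.

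The lower bounds have three limitations. They use a target dimension that grows with $n$, so they establish sharpness among dimension-free bounds. They concern certificates valid for all readouts, and particular algorithms for convex problems can generalise without uniform convergence (Shalev-Shwartz et al., 2010). They are also worst-case constructions, and we make no claim that trained embeddings attain them.

One question remains open. For a prescribed spectrum that is far from flat, and small curvature, our upper bound uses $\operatorname{tr}S$ while our lower bound uses $T_*$. The resulting complexities can differ by a factor of order $\sqrt{\log q}$, and we have not determined the exact order for each individual spectrum.

## Appendix A. Proofs

Besides textbook inequalities, we use the following consequence of generic chaining and the majorising measure theorem (Talagrand, 2014, Sections 2.2 and 2.4).

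**Subgaussian comparison.** Let $(\Psi(a))_{a\in\mathbb R^d}$ be a process with continuous paths and $\Psi(0)=0$. Suppose that, for all $a,a'$ and $t>0$,

$$
\mathbb P\{|\Psi(a)-\Psi(a')|>t\|a-a'\|\}\le2e^{-t^2/L^2}.
$$

Then every bounded set $\mathcal K$ satisfies

$$
\mathbb E\sup_{a\in\mathcal K}\Psi(a)^2\le CL^2\omega(\mathcal K)^2. \tag{A.1}
$$

The process need not be centred.

### A.1 Proof of Lemma 2.2

For part 1, the supremum of $\langle a,G\rangle^2$ over $\mathcal K^{\rm lin}(x)$ is $\eta^2G^\top S(x)G$. Take expectations.

For part 2, change coordinates so that $B=\mathrm{Id}$, and put $r(u)=E_M(u)-E_M(0)-J_Mu$. On the ball of radius $\eta$, the map $r$ is $\kappa\eta$-Lipschitz and $\|r(u)\|\le\kappa\eta^2/2$. Let

$$
M_\pm=\sup_{\|u\|\le\eta}\pm\langle r(u),G\rangle\ge0 .
$$

The Sudakov–Fernique inequality gives $\mathbb EM_\pm\le\kappa\eta^2\sqrt q$. The Gaussian Poincaré inequality gives $\operatorname{Var}M_\pm\le\kappa^2\eta^4/4$. The image of $r$ therefore has squared width at most

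$$
\mathbb EM_+^2+\mathbb EM_-^2\le2\kappa^2\eta^4(q+1/4)\le4\kappa^2\eta^4q .
$$

Width is monotone and is subadditive under Minkowski addition, which proves part 2.

For part 3, let $a_1,\dots,a_K$ be the displacements. By Jensen's inequality,

$$
\exp\Big(\frac{\omega^2}{4\Delta^2}\Big)\le\sum_j\mathbb E\exp\Big(\frac{\langle a_j,G\rangle^2}{4\Delta^2}\Big)\le\sqrt2K. \qquad\square
$$

### A.2 Proof of Proposition 3.2

We first construct a single stage. The argument uses the optimality condition for a maximum-likelihood mixture (Lindsay, 1983), which also characterises optimal channels in rate–distortion theory.

**Lemma A.1.** Let $w$ be a finitely valued random vector and $H\succ0$. There is a finitely valued $V$, jointly distributed with $w$, such that $\mu=\mathbb E[w\mid V]$ satisfies

$$
\mathbb E\big[e^{\langle a,w-\mu\rangle}\mid V\big]\le e^{a^\top H^{-1}a/2}\quad\text{for all }a,
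\qquad
I(w;V)\le\tfrac12\mathbb E\|\mu-\mathbb Ew\|_H^2 .
$$

*Proof.* Let $p$ be the law of $w$, with finite support $F$. For $v\in\mathbb R^d$ define $g_v\in\mathbb R^F$ by $g_v(x)=\exp(-\|x-v\|_H^2/2)$. The set $\{g_v\}\cup\{0\}$ is compact, and hence so is its convex hull. Choose $f$ in this hull to maximise $\sum_xp(x)\log f(x)$. Then $f>0$, and $f=\sum_v\pi_vg_v$ is a finite sum with $\pi_v>0$ and $\sum_v\pi_v\le1$.

Differentiating the objective along the segment from $f$ to $g_v$ gives

$$
D(v):=\sum_xp(x)\frac{g_v(x)}{f(x)}\le1\qquad\text{for every }v\in\mathbb R^d .
$$

Since $\sum_v\pi_vD(v)=1$, the weights sum to one and $D(v)=1$ on their support. Define

$$
\mathbb P\{w=x,V=v\}=p(x)\pi_vg_v(x)/f(x).
$$

The marginals are $p$ and $\pi$. Expanding the square in $g_{v+H^{-1}a}$ shows that

$$
\mathbb E\big[e^{\langle a,w-v\rangle-a^\top H^{-1}a/2}\mid V=v\big]=D(v+H^{-1}a)\le1 .
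$$

Equality holds at $a=0$, so the gradient vanishes there and $\mu=V$. This proves the first assertion.

Optimality of $f$ also gives $\mathbb E\log f(w)\ge\mathbb E\log g_{\mathbb Ew}(w)$. Therefore

$$
I(w;V)=\mathbb E\log\frac{g_V(w)}{f(w)}
\le\tfrac12\mathbb E\|w-\mathbb Ew\|_H^2-\tfrac12\mathbb E\|w-\mu\|_H^2
=\tfrac12\mathbb E\|\mu-\mathbb Ew\|_H^2. \qquad\square
$$

*Step 1: construction.* Let $\Gamma=\operatorname{Cov}(w)$, so that $\operatorname{tr}\Gamma\le1$. Define the deterministic matrices

$$
H_k=s_k(\mathrm{Id}+s_k\Gamma),\qquad k\ge0 .
$$

For $k\ge1$, generate $V_k$ by applying Lemma A.1, with $H=H_k$, to the conditional law of $w$ on each atom of $\mathcal F_{k-1}$. Write $\mathbb E_k$ for expectation given $\mathcal F_k$, and put

$$
\mu_k=\mathbb E_kw,\qquad \xi_k=\mu_k-\mu_{k-1},\qquad \Gamma_k=\operatorname{Cov}(w\mid\mathcal F_k).
$$

For every $k\ge0$ and every $a$,

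$$
\mathbb E_ke^{\langle a,\xi_{k+1}\rangle}\le\mathbb E_ke^{\langle a,w-\mu_k\rangle}\le e^{a^\top H_k^{-1}a/2}. \tag{A.2}
$$

The first inequality is Jensen's. The second follows from Lemma A.1 when $k\ge1$. When $k=0$ it follows from Hoeffding's lemma, since $\|w\|\le1$ and $H_0\preceq\mathrm{Id}$.

By (A.2) and the law of total covariance,

$$
\Gamma_k\preceq H_k^{-1},\qquad
\mathbb E\,\xi_{k+1}\xi_{k+1}^\top\preceq\mathbb E\Gamma_k\preceq\Gamma,\qquad
\sum_{k\ge1}\mathbb E\|\xi_k\|^2\le1. \tag{A.3}
$$

In particular $\mathbb E\|w-\mu_k\|^2\le d/s_k$, so $\mu_k\to w$ almost surely.

*Step 2: the information bound.* The chain rule and Lemma A.1 give $I_k-I_{k-1}\le\frac12\mathbb E\,\xi_k^\top H_k\xi_k$. Hence

$$
\sum_{k\ge1}\frac{I_k}{s_k}=2\sum_{k\ge1}\frac{I_k-I_{k-1}}{s_k}
\le1+\sum_{k\ge1}s_k\,\mathbb E\,\xi_k^\top\Gamma\xi_k .
$$

Let $e$ be a unit eigenvector of $\Gamma$ with eigenvalue $\gamma>0$. By (A.3),

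$$
\mathbb E\langle e,\xi_k\rangle^2\le\min\{\gamma,\ 4/(s_k^2\gamma)\}.
$$

This eigenvector therefore contributes at most

$$
\gamma\sum_k\min\{s_k\gamma,\ 4/(s_k\gamma)\}\le8\gamma
$$

to the last sum. The inequality follows by splitting into two geometric series at $s_k\gamma=2$. Summing over an orthonormal eigenbasis proves (3.2).

*Step 3: a subgaussian square function.* Define $\Psi(a)\ge0$ by

$$
\Psi(a)^2=\sum_{k\ge0}s_k\big(\langle a,\xi_{k+1}\rangle^2+a^\top\Gamma_ka\big).
$$

We claim that, for every fixed unit vector $a$ and every integer $t\ge1$,

$$
\mathbb P\{\Psi(a)^2>28t\}\le5\cdot2^{-t}. \tag{A.4}
$$

Write $a=a_k'+a_k''$, where $a_k''$ is the projection of $a$ onto the eigenspaces of $\Gamma$ with $s_k\gamma\le2^{-t}$. These vectors are deterministic.

Consider first

$$
Y=\sum_{k\ge0}s_k\big(\langle a_k'',\xi_{k+1}\rangle^2+a_k''^\top\Gamma_ka_k''\big).
$$

For each eigenvalue $\gamma$, the numbers $s_k\gamma$ that are at most $2^{-t}$ sum to at most $2\cdot2^{-t}$. Thus (A.3) gives

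$$
\mathbb EY\le2\sum_ks_k\,a_k''^\top\Gamma a_k''\le4\cdot2^{-t},
$$

and so $\mathbb P\{Y>t\}\le4\cdot2^{-t}$.

For the other component, put

$$
v_k=a_k'^\top(\mathrm{Id}+s_k\Gamma)^{-1}a_k'\le1,\qquad Z_k=\sqrt{s_k}\,\langle a_k',\xi_{k+1}\rangle .
$$

For each $\gamma$, at most $t$ indices satisfy $2^{-t}<s_k\gamma\le1$. The indices with $s_k\gamma>1$ contribute at most $2$ to $\sum_k(1+s_k\gamma)^{-1}$. Consequently $\sum_kv_k\le t+2\le3t$. Also $s_k\,a_k'^\top\Gamma_ka_k'\le v_k$ by (A.3).

By (A.2), $\mathbb E_ke^{rZ_k}\le e^{r^2v_k/2}$ for all real $r$. Averaging over $r\sim N(0,1/2)$ gives

$$
\mathbb E_ke^{Z_k^2/4}\le(1-v_k/2)^{-1/2}\le e^{v_k/2}.
$$

Each $Z_k$ is $\mathcal F_{k+1}$-measurable. Iterated conditioning and monotone convergence yield $\mathbb E\exp(\sum_kZ_k^2/4)\le e^{3t/2}$. Therefore $\mathbb P\{\sum_kZ_k^2>10t\}\le e^{-t}$. Since

$$
\Psi(a)^2\le2\Big(\sum_kZ_k^2+\sum_kv_k+Y\Big),
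$$

the claim (A.4) follows.

Almost surely $\Psi$ is finite on a basis, and is then a seminorm on $\mathbb R^d$. In particular it is continuous, and $|\Psi(a)-\Psi(a')|\le\Psi(a-a')$. By (A.4), the comparison (A.1) applies with a universal $L$. Hence

$$
\mathbb E\sup_{a\in\mathcal K}\Psi(a)^2\le C\omega(\mathcal K)^2. \tag{A.5}
$$

*Step 4: convexity.* We use the one-sided estimate familiar from the convex Poincaré inequality (Boucheron et al., 2013, Chapter 3). For each possible value of $w$, fix a subgradient $a(w)\in\mathcal K$ of $\phi$. Given $\mathcal F_k$, let $w'$ be a conditionally independent copy of $w$. Convexity gives $\phi(w)-\phi(w')\le\langle a(w),w-w'\rangle$. By symmetry,

$$
\begin{aligned}
\operatorname{Var}(\phi(w)\mid\mathcal F_k)
&=\mathbb E_k\big(\phi(w)-\phi(w')\big)_+^2\\
&\le\mathbb E_k\langle a(w),w-w'\rangle^2\\
&=\mathbb E_k\big[\langle a(w),w-\mu_k\rangle^2+a(w)^\top\Gamma_k\,a(w)\big].
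\end{aligned} \tag{A.6}
$$

Almost surely $w-\mu_k=\sum_{j\ge k}\xi_{j+1}$. Thus, simultaneously for all $a$,

$$
\sqrt{s_k}\,|\langle a,w-\mu_k\rangle|\le\sum_{j\ge k}2^{-(j-k)/2}\sqrt{s_j}\,|\langle a,\xi_{j+1}\rangle| .
$$

Young's convolution inequality and $(1-2^{-1/2})^{-2}<12$ give

$$
\sum_ks_k\big(\langle a,w-\mu_k\rangle^2+a^\top\Gamma_ka\big)\le12\,\Psi(a)^2 .
$$

The vector $a(w)$ in (A.6) does not depend on $k$. Multiplying (A.6) by $s_k$, taking expectations and summing therefore gives

$$
\sum_ks_k\,\mathbb E\operatorname{Var}(\phi(w)\mid\mathcal F_k)\le12\,\mathbb E\Psi(a(w))^2\le12\,\mathbb E\sup_{a\in\mathcal K}\Psi(a)^2 .
$$

Together with (A.5), this proves (3.3). $\square$

### A.3 Proof of Theorem 3.1

Replacing $\phi_i(w)$ by $\phi_i(Ww)/W$, we may assume $W=1$. For each sign vector $\sigma$, choose a maximiser $w=w(\sigma)$. Apply Proposition 3.2 to this finitely valued vector. Put

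$$
\Phi=(\phi_i(w))_{i\le n},\qquad D_k=\mathbb E\|\Phi-\mathbb E_k\Phi\|^2 .
$$

By (3.3), $\sum_ks_kD_k\le C\sum_i\omega(\mathcal K_i)^2$. In particular $\mathbb E_k\Phi\to\Phi$ in $L^2$.

If a law $\nu$ on $\{\pm1\}^n$ has mean $v$, the variational formula for relative entropy gives

$$
\operatorname{KL}(\nu\,\|\,\text{uniform})\ge\|v\|^2-\sum_i\log\cosh v_i\ge\|v\|^2/2 .
$$

Apply this to the conditional law of $\sigma$. The variables $V_j$ depend on $\sigma$ only through $w$, so data processing gives

$$
\mathbb E\|\mathbb E_k\sigma\|^2\le2I(\sigma;V_1,\dots,V_k)\le2I_k .
$$

Since $\mathbb E\langle\sigma,\mathbb E_0\Phi\rangle=0$, telescoping and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\mathbb E\langle\sigma,\Phi\rangle
&=\sum_{k\ge0}\mathbb E\big\langle\mathbb E_{k+1}\sigma,\ \mathbb E_{k+1}\Phi-\mathbb E_k\Phi\big\rangle\\
&\le\sum_{k\ge0}\sqrt{2I_{k+1}D_k}\\
&\le\Big(\sum_{k\ge0}\frac{2I_{k+1}}{s_k}\Big)^{1/2}\Big(\sum_{k\ge0}s_kD_k\Big)^{1/2}.
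\end{aligned}
$$

By (3.2), the first factor is at most $6$. This proves (3.1). $\square$

### A.4 Proof of Proposition 3.3

For each level $j=1,\dots,L$, take $4^j$ disjoint blocks of coordinates. Index the coordinates within each block by $\{\pm1\}^L$. The total dimension is at most $2\cdot8^L$.

Let $F$ consist of the vectors with exactly one nonzero entry in each block, equal to $t_j=2^{-j}L^{-1/2}$ at level $j$. These are unit vectors. At level $j$, the positions of the nonzero entries encode $r_j=L4^j$ freely chosen signs $\epsilon_{j,1}(w),\dots,\epsilon_{j,r_j}(w)$.

Partition $\{1,\dots,n\}$ into $r_j$ equal groups, and let $g_j(i)$ be the group containing $i$. On $F$, define

$$
\phi_i(w)=\frac14\sum_{j=1}^Lt_j\,\epsilon_{j,g_j(i)}(w).
$$

If $w,w'\in F$ first differ at level $j$, then

$$
|\phi_i(w)-\phi_i(w')|\le\frac12\sum_{l\ge j}t_l\le t_j=\|w-w'\|_\infty .
$$

Thus $\phi_i$ extends to a function on $\mathbb R^d$ that is $1$-Lipschitz for $\|\cdot\|_\infty$.

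Choose each encoded sign to agree with the sum of the $\sigma_i$ in its group. Khintchine's inequality, $\mathbb E|\sigma_1+\dots+\sigma_p|\ge\sqrt{p/2}$, bounds the expected supremum below by

$$
\frac14\sum_jt_jr_j\sqrt{\frac{n}{2r_j}}=\frac{L\sqrt n}{4\sqrt2}\ge\frac{L\sqrt n}{6}. \qquad\square
$$

### A.5 Proof of Corollary 3.4

The Hausdorff distance equals $\sup_{\|w\|\le1}|n^{-1}\sum_ih_{\mathcal K_i}(w)-\mathbb Eh_{\mathcal K}(w)|$. By symmetrisation, and because support functions vanish at the origin, its expectation is at most

$$
\frac4n\,\mathbb E\sup_{\|w\|\le1}\sum_i\sigma_ih_{\mathcal K_i}(w).
$$

Apply Theorem 3.1 conditionally on the sets, and then Jensen's inequality. $\square$

### A.6 Proof of Theorem 4.1

The function $w\mapsto h_{\mathcal K(X_i)}(-Y_iw)$ is convex with slopes in $-Y_i\mathcal K(X_i)$. Reflection preserves width, so Theorem 3.1 gives (4.1).

By Cauchy–Schwarz, the affine part of the margin has complexity at most $(W\overline z_n+B_0)/\sqrt n$. The complexity of the class $\mathcal M$ of exact margins is at most the sum of these two bounds.

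The standard margin theorem (Mohri et al., 2018, Theorem 5.8) states that, with probability at least $1-\delta$, every $\theta$ satisfies

$$
R(\theta)\le\widehat R_{n,\rho}(\theta)+\frac2\rho\widehat{\mathfrak R}_n(\mathcal M)+3\sqrt{\frac{\log(2/\delta)}{2n}} .
$$

Substitution gives (4.2). $\square$

### A.7 Proof of Corollary 4.2

As a function of $(w_1,\dots,w_N)\in\mathbb R^{Nd}$, the negative margin is the support function of

$$
\mathcal K'=\{(e_j-e_y)\otimes(z(x)+a):j\ne y,\ a\in\mathcal K(x)\}.
$$

For independent standard Gaussian vectors $G_j$, let $M_j=\sup_{a\in\mathcal K(x)}|\langle G_j,z(x)+a\rangle|$. This is an $R_0$-Lipschitz function of $G_j$, with mean at most $R_0+\omega(\mathcal K(x))$. Gaussian concentration and a union bound give

$$
\omega(\mathcal K')\le2\big(\mathbb E\max_jM_j^2\big)^{1/2}\le2\,\omega(\mathcal K(x))+CR_0\sqrt{\log N}.
$$

Apply Theorem 3.1 and the symmetry of the signs. $\square$

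### A.8 Proof of Theorem 5.1

We first give a construction for any index $j$ with $\lambda_j>0$ and any integer $m\ge1$. Put $k=\lceil j/16\rceil$.

*Step 1: separated bumps.* There are unit vectors $v_\epsilon$, indexed by $\epsilon\in\{\pm1\}^k$ and supported on the first $j$ coordinates of $\mathbb R^q$, with pairwise distances at least $1$. For $j\le16$, take an antipodal pair. For $j>16$, a cap $\{u:\langle v,u\rangle\ge1/2\}$ has measure at most $e^{-j/8}$ on the sphere in $\mathbb R^j$ (Ball, 1997, Lemma 2.2). A maximal $1$-separated set therefore has at least $e^{j/8}\ge2^k$ points.

Let $\chi(u)=(1-4\|u\|^2)_+^3$. This function is $C^2$. With $s=(1-4\|u\|^2)_+$, its Hessian is $384s\,uu^\top-24s^2\mathrm{Id}$. This is a difference of positive semidefinite matrices, each of norm at most $24$, so it has norm at most $24$. For $l\le k$, define

$$
F_l(u)=\sum_{\epsilon:\,\epsilon_l=1}\chi(u-v_\epsilon).
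$$

The supports of the summands have disjoint interiors. Hence $0\le F_l\le1$ and $\|\nabla^2F_l\|_{\rm op}\le24$. Also $F_l$ vanishes near the origin.

*Step 2: the charts.* On $U=\{\|u\|<2\}$, use the proxy map

$$
E_P(u)=\big(\sqrt{1-\|u\|^2/4}\;u,\ 1-\|u\|^2/2\big).
$$

It has unit norm, gives $B=\mathrm{Id}$, and satisfies $\|E_P(u)-E_P(0)\|=\|u\|$.

Take the target space to be $\mathbb Re_0\oplus(\mathbb R^q)^m$, and let $\iota_r$ be the inclusion of block $r$. Put

$$
D=\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_q}),\qquad
\alpha=\frac{\eta\sqrt{\lambda_j}}{8\sqrt m},\qquad g=\frac{W\alpha}{\sqrt2}.
$$

For $r\le m$ and $l\le k$, input $(r,l)$ has label $-1$ and target map

$$
E_M(u)=\iota_rDu+\alpha F_l(u/\eta)\,e_0. \tag{A.7}
$$

It has $z=0$ and the prescribed spectrum. Its curvature is at most

$$
24\alpha/\eta^2=3\sqrt{\lambda_j}/(\eta\sqrt m). \tag{A.8}
$$

*Step 3: shattering.* Prescribe a sign at every input, and let $\epsilon(r)\in\{\pm1\}^k$ list the signs in block $r$. Choose $\tilde v_r$, supported on the first $j$ coordinates, with $D\tilde v_r=\sqrt{\lambda_j}\,v_{\epsilon(r)}$. Then $\|\tilde v_r\|\le1$, so

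$$
w=\frac W{\sqrt2}\Big(e_0+\frac1{\sqrt m}\sum_r\iota_r\tilde v_r\Big)
$$

has norm at most $W$. At input $(r,l)$, writing $v=v_{\epsilon(r)}$, we have

$$
\langle w,E_M(\eta u)\rangle=g\big(8\langle v,u\rangle+F_l(u)\big),\qquad\|u\|\le1. \tag{A.9}
$$

The linearised penalty is $8g$. If the prescribed sign is $+1$, the maximum of (A.9) is $9g$, attained at $u=v$.

Suppose the prescribed sign is $-1$. Wherever $F_l(u)>0$, the point $u$ lies within $1/2$ of a centre other than $v$. Then $\|u-v\|\ge1/2$, so $\langle v,u\rangle\le7/8$ and (A.9) is at most $8g$. The same bound holds where $F_l(u)=0$, with equality at $u=v$.

Thus the exact penalty is $9g$ or $8g$, according to the prescribed sign. On any $n$ distinct inputs from this family, it follows that

$$
\widehat{\mathfrak R}_n(\mathcal Q^{\rm cur})\ge g/2,\qquad\widehat{\mathfrak R}_n(\mathcal E)\ge g/2. \tag{A.10}
$$

*Step 4: parameters.* Choose $j$ with $j\lambda_j=T_*$, let $m=\lceil n/k\rceil$, and keep $n$ of the inputs. Since $n\ge q$, we have $n/j\le m\le32n/j$. By (A.8), the curvature is at most $3\sqrt{T_*/n}/\eta\le\kappa$. Moreover $g\ge W\eta\sqrt{T_*/n}/64$, so (A.10) gives the lower bounds.

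For the linearised class, let $\tau_r$ be the sum of the Rademacher signs in block $r$, and let $w_r$ be the corresponding block of $w$. Then

$$
\sum_r\tau_r\,\eta\|Dw_r\|\le W\eta\sqrt{\lambda_1}\Big(\sum_r\tau_r^2\Big)^{1/2}.
$$

Since $\mathbb E\sum_r\tau_r^2=n$, the upper bound follows. $\square$

### A.9 Proof of Corollary 5.2

Carry out the preceding construction with $2n$ inputs, and take the uniform distribution on them. Then

$$
g/2\ge\frac{W\eta}{128\sqrt2}\sqrt{\frac{T_*}{n}}>\rho .
$$

Given a sample of size $n$, prescribe the sign $-1$ at the observed inputs and $+1$ at the others. Take the corresponding $w$ and $b=-17g/2$. Then $|b|\le W\eta\sqrt{\lambda_1}\le B_0$.

The exact margin is $g/2$ at the observed inputs and $-g/2$ at the others, which have total mass at least $1/2$. The linearised margin is $g/2$ everywhere. $\square$

### A.10 Proof of Theorem 5.3

Taylor's theorem bounds every function in $\mathcal E$ in absolute value by $W\kappa\eta^2/2$. Also

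$$
\widehat{\mathfrak R}_n(\mathcal E)\le\widehat{\mathfrak R}_n(\mathcal Q^{\rm cur})+\widehat{\mathfrak R}_n(\mathcal Q^{\rm lin}).
$$

The upper bound follows from (4.1), Lemma 2.2 and $\operatorname{tr}S\le q\Lambda$.

For the lower bound, use Steps 1–3 of Section A.8 with $j=q$ and $m=\lceil n/k\rceil$. Put $t=\min\{1,\sqrt{q/n}\}$, so that $m\le32/t^2$.

First take all eigenvalues equal to $\lambda$, where $\sqrt\lambda=\min\{\sqrt\Lambda,\kappa\eta\sqrt m/3\}$. The charts are admissible by (A.8), and (A.10) gives

$$
\widehat{\mathfrak R}_n(\mathcal E)\ge cW\min\{\kappa\eta^2,\ \eta\sqrt\Lambda\,t\}. \tag{A.11}
$$

Next put $M=\kappa\eta^2/9$, and replace (A.7) by

$$
E_M(\eta u)=M\|u\|^2\iota_ru+\frac{M}{8\sqrt m}F_l(u)\,e_0 .
$$

Now $J_M=0$. The second derivative of $u\mapsto\|u\|^2u$ has norm at most $6$ on the unit ball, so the curvature is at most $(6M+3M)/\eta^2=\kappa$.

Take $\tilde v_r=v_{\epsilon(r)}$ and $g=WM/(8\sqrt{2m})$. Equation (A.9) then holds with $\|u\|^2\langle v,u\rangle$ in place of $\langle v,u\rangle$. This expression is at most $1$ on the ball, equals $1$ at $v$, and is at most $7/8$ on the other bumps. The exact penalty is again $9g$ or $8g$ as prescribed, and the linearised penalty is zero. Hence

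$$
\widehat{\mathfrak R}_n(\mathcal E)\ge g/2\ge cW\kappa\eta^2\,t. \tag{A.12}
$$

If $n\le q$, then (A.12) is the required bound. Otherwise $t=\sqrt{q/n}$, and the larger of (A.11) and (A.12) suffices, because $\min\{x,y+z\}\le\min\{x,y\}+z$ for $z\ge0$. $\square$

### A.11 Proof of Proposition 5.4

The upper bound follows from (4.3) and the fact that every penalty lies in $[0,W\Delta]$.

For the lower bound, let $k=\lfloor\log_2(2K)\rfloor$ and $m=\lceil n/k\rceil$. Take orthonormal vectors $e_{r,\epsilon}$, indexed by $r\le m$ and $\epsilon\in\{\pm1\}^k$. Give input $(r,l)$ the label $-1$ and the displacements $\Delta e_{r,\epsilon}$ with $\epsilon_l=1$. There are $2^{k-1}\le K$ of these. Keep $n$ of the inputs.

For prescribed signs $\epsilon(r)$, take $w=W\sum_re_{r,\epsilon(r)}/\sqrt m$. The penalty at input $(r,l)$ is $W\Delta/\sqrt m$ if $\epsilon(r)_l=1$, and is zero otherwise. Therefore

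$$
\widehat{\mathfrak R}_n(\mathcal Q^{\rm fin})\ge\frac{W\Delta}{2\sqrt m}\ge cW\Delta\min\Big\{1,\sqrt{\frac{\log(2K)}{n}}\Big\}. \qquad\square
$$
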